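# Least Generalizations of Clauses with Function Symbols: A Complete Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Nienhuys-Cheng and de Wolf proved that a finite set of clauses has a computable least generalization under implication (LGI) if one of its members is non-tautologous and function-free. In this paper, we determine exactly which literals with function symbols may be admitted in that member besides the function-free ones. The answer is given by a decidable obstruction, which we call a *conflict*.

Firstly, if the admitted literals contain no conflict, then an LGI always exists and is computable, whatever the other clauses are. Secondly, if they contain a conflict, then there is a fixed clause $D$ made of them for which the existence of an LGI of $\{D,E\}$ is a $\Sigma^0_3$-complete property of $E$. Thirdly, in that case computing the LGI when it exists requires exactly the second Turing jump. The last two results already hold for two clauses with one occurrence of a function symbol each.

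## 1. Introduction

Inductive Logic Programming (ILP) is concerned with learning clausal theories from examples. A cautious way to learn is to replace several clauses by their *least generalization*. What this means depends on the order in which clauses are compared. For subsumption, Plotkin (1970) showed that a least generalization (LGS) always exists and can be computed. But subsumption ignores recursion. For instance, $P(f(x)) \leftarrow P(x)$ implies both $P(f^2(x)) \leftarrow P(x)$ and $P(f^3(x)) \leftarrow P(x)$, while it subsumes neither. One would therefore like to have a least generalization under implication (LGI).

Several sufficient conditions for the existence of an LGI are known. If no predicate occurs in a clause with both signs, then every clause which implies it also subsumes it (Gottlob, 1987). For sets containing such a clause, the LGS is an LGI (Idestam-Almquist, 1995). Muggleton and Page (1994) obtained LGI's for clauses which have a self-saturation, and showed that not every clause has one. Idestam-Almquist (1995) constructed least generalizations under T-implication, a decidable approximation of implication. He also remarked that, implication being undecidable, LGI's are not computable in general.

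The result closest to ours is the main theorem of Nienhuys-Cheng and de Wolf (1996, Theorems 6 and 7). It states that if a finite set $S$ contains a non-tautologous function-free clause, then $S$ has a computable LGI, which is even subsumed by every generalization of $S$. They left open what happens when all clauses in $S$ contain function symbols.

Their hypothesis restricts the literals of one clause in $S$. We ask how far this restriction can be relaxed. Let $\Lambda$ be a set of literals which is closed under generalization and has an unlimited supply of function-free literals. Suppose that $S$ contains a non-tautologous clause made of literals from $\Lambda$. Table 1 shows what can then be said about $S$. Its last two rows are proved in this paper, and together they cover every such $\Lambda$.

| Literals in $\Lambda$ | LGI always exists | Deciding existence | Finding an existing LGI |
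|---|---|---|---|
| Function-free (1996) | + | trivial | computable |
| Without a conflict | + | trivial | computable |
| With a conflict | − | $\Sigma^0_3$-complete | needs exactly $\emptyset''$ |

Table 1: LGI's of sets containing a non-tautologous clause over $\Lambda$

We make three contributions. The first is an existence and computability theorem which strictly extends that of Nienhuys-Cheng and de Wolf. Call a literal *deep* if a function symbol occurs in it below a symbol of arity at least 2. A special case of our theorem is that $S$ has a computable LGI as soon as it contains a non-tautologous clause in which the predicates of the deep literals occur with one sign only. One such clause is
$$Tree(node(x,y)) \vee Less(x,y) \leftarrow Tree(node(y,x)),\ Less(y,x),\ Size(node(x,y),s(w)).$$

The second contribution is that our condition on $\Lambda$ cannot be weakened. Every conflict gives rise to pairs of clauses without an LGI, and it makes the existence question as hard as its logical form permits. Hence no decidable criterion, and not even a $\Pi^0_3$ criterion, characterizes the individual sets which have an LGI.

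The third concerns the pairs which do have an LGI. In the presence of a conflict, an oracle for implication does not suffice to find their LGI's, or even to bound the size of a smallest one.

## 2. Preliminaries

We work in first-order logic without equality, over an alphabet with infinitely many constants. A *function symbol* always has arity at least 1. A *clause* is a finite set of literals, read as their universally quantified disjunction. So a clause is *false* in an interpretation if some assignment makes all its literals false. We write $C^+$ and $C^-$ for the sets of positive and negative literals of $C$. Variables and constants have *depth* 1, and the depth of $f(t_1,\ldots,t_k)$ is one more than the largest depth of a $t_i$. Clauses are *standardized apart* if they share no variables. The union of such clauses is true in an interpretation iff one of them is.

**Definition 1** A clause $C$ *subsumes* a clause $D$, written $C \succeq D$, if $C\theta \subseteq D$ for some substitution $\theta$. An *LGS* of a set $S$ of clauses is a clause which subsumes every member of $S$ and is subsumed by every clause that does so. □

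**Definition 2** A *generalization* of $S$ is a clause $C$ such that $C \models D$ for every $D \in S$. A generalization is an *LGI* of $S$ if it is implied by every generalization of $S$. It is a *special LGI* if it is subsumed by every generalization of $S$. □

We use the following three known results. The first is due to Plotkin (1970) and the second to Gottlob (1987).

**Theorem 1 (Plotkin)** *Every finite non-empty set of clauses has an LGS, and an LGS can be computed from the set.*

**Lemma 1 (Gottlob)** *If $C \models D$ and $D$ is not a tautology, then $C^+ \succeq D^+$ and $C^- \succeq D^-$.*

For the third, see (Soare, 1987). Here $W_e$ is the $e$-th recursively enumerable set, $\emptyset'$ is the halting problem, and $\emptyset''$ is its Turing jump.

**Theorem 2** *The set $\{e \mid W_e \text{ is cofinite}\}$ is $\Sigma^0_3$-complete under many-one reductions. The set $\{e \mid W_e \text{ is finite}\}$ is Turing equivalent to $\emptyset''$.*

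## 3. Common Literals and Conflicts

In this section we define conflicts, and show that their presence can be decided.

**Definition 3** A literal $L$ *generalizes* each of its instances $L\theta$. A set of literals is *closed* if it contains every literal which generalizes one of its members. For a clause $D$, let $\Lambda(D)$ be the smallest closed set containing $D$. If $S$ contains a non-tautologous clause, then the set $\Lambda(S)$ of *common literals* of $S$ is the intersection of the sets $\Lambda(D)$, for all non-tautologous $D \in S$. □

The set $\Lambda(S)$ is closed. Up to renaming of variables, it is finite and can be computed from $S$. By Lemma 1, every generalization of $S$ is a subset of $\Lambda(S)$.

**Definition 4** Fix distinct variables $z,z_1,z_2,\ldots$

1. A *stem* is a literal $\ell(z)$ whose atom is $P(h_1(\cdots h_j(z)\cdots))$, where $j \geq 0$ and $P,h_1,\ldots,h_j$ are unary.
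2. A *fork* is a literal $B(z_1,\ldots,z_k)$, $k\geq 2$, of one of two forms. Either it is $g(z_1,\ldots,z_k)$ or $\neg g(z_1,\ldots,z_k)$ for a predicate $g$, or it is $\ell(g(z_1,\ldots,z_k))$ for a stem $\ell$ and a function symbol $g$. We call $g$ the *pivot* of $B$.
3. A literal is *deep* if it is an instance $B(t_1,\ldots,t_k)$ of a fork, where some $t_i$ contains a function symbol. □

For example, $P(f(x),y)$ and $Q(g(f(x),y))$ are deep, while $Q(f^2(x))$ and $Q(f(g(x,a)))$ are not. A literal whose predicate has positive arity is either an instance of exactly one fork, or has the form $\ell(t)$ with $t$ a variable or a constant.

**Definition 5** Let $\Theta$ be a set of clauses. A set of literals is *$\Theta$-possible* if some model of $\Theta$ makes all of them true under one assignment.

Let $\Lambda$ be closed. A *conflict* in $\Lambda$ consists of a finite set $\Theta$ of clauses made of stems from $\Lambda$, and forks $B_0,\ldots,B_m \in \Lambda$ with the same pivot, such that:

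1. $B_0$ has a deep instance in $\Lambda$.
2. $\{B_0\}$ and $\{B_1,\ldots,B_m\}$ are $\Theta$-possible, but $\{B_0,\ldots,B_m\}$ is not.
3. No stem occurring in $\Theta$ is, as a unit clause, implied by $\Theta$.

If there is no conflict in $\Lambda$, then $\Lambda$ is *conflict-free*. □

A closed subset of a conflict-free set is clearly conflict-free. The simplest conflict arises from the literals $P(f(x),y)$ and $\neg P(x,y)$. Here we take $\Theta=\emptyset$, $B_0=P(z_1,z_2)$ and $B_1=\neg P(z_1,z_2)$.

To see the role of $\Theta$, consider the literals $P(g(f(x),y))$, $Q(g(x,y))$, $\neg P(x)$ and $\neg Q(x)$. The symbol $g$ occurs in positive literals only. Nevertheless, the two forks with pivot $g$ form a conflict together with $\Theta=\{\neg P(z) \vee \neg Q(z)\}$.

**Proposition 1** *Let $\Lambda$ be closed.*

1. *If $\Lambda$ contains a deep instance of a fork $B$ and also the complement of $B$, then $\Lambda$ has a conflict.*
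2. *Suppose that for every fork $B$ with a deep instance in $\Lambda$, either the predicate of $B$ occurs in $\Lambda$ with one sign only, or no other fork in $\Lambda$ has the same pivot as $B$. Then $\Lambda$ is conflict-free.*

**Proof** For the first part, take $\Theta=\emptyset$ and $B_0=B$, and let $B_1$ be the complement of $B$.

For the second part, suppose we have a conflict. By condition 2, some $B_i$ differs from $B_0$. Hence the predicate $P$ of $B_0$ occurs in $\Lambda$ with one sign only. Take a model of $\Theta$ and an assignment making $B_1,\ldots,B_m$ true, and reinterpret $P$ so that all $P$-literals of that sign are true. Then $\Theta$ and $B_1,\ldots,B_m$ stay true, and $B_0$ is true as well. This contradicts condition 2. □

Thus a set without unary predicates is conflict-free iff every predicate which occurs in it with both signs has only function-free literals in it. A set which is closed under complements is conflict-free iff it has no deep literals.

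For the general case, we classify elements by the stems they satisfy. This is the classical method for monadic logic with unary functions, whose decidability is due to Löb (1967) and Gurevich (1969). Sturm, Voigt and Weidenbach (2016) decide satisfiability for a class which combines such monadic atoms with function-free atoms of higher arity.

**Definition 6** Let $H$ be a finite set of stems which contains every stem generalizing one of its members. The *profile* of an element $w$ of an interpretation $M$ is
$$\pi_M(w)=\{\ell \in H \mid \ell(w) \text{ is true in } M\}.$$
A *monadic* interpretation is one which interprets only unary predicates and unary function symbols. □

Let $\Theta$ consist of subsets of $H$. Then $M$ is a model of $\Theta$ iff every profile in $M$ meets every clause of $\Theta$. In particular, a disjoint union of monadic models of $\Theta$ is a model of $\Theta$.

**Lemma 2** *Let the domain of $N$ be a subset of the domain of $M$, and let $M$ and $N$ agree on unary predicates there. Suppose that $\pi_M(h^M(w)) \subseteq \pi_M(h^N(w))$ for every $w$ in $N$ and every function symbol $h$ occurring in $H$. Then $\pi_M(w) \subseteq \pi_N(w)$ for every $w$ in $N$. The same holds with $=$ in place of both inclusions.*

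**Proof** We use induction on the length of a stem. For a stem without function symbols, $M$ and $N$ agree. If $\ell(h(z)) \in H$ is true at $w$ in $M$, then $\ell \in \pi_M(h^M(w)) \subseteq \pi_M(h^N(w))$. By induction $\ell \in \pi_N(h^N(w))$, so $\ell(h(z))$ is true at $w$ in $N$. In the case of equality, each step is an equivalence. □

**Proposition 2** *It is decidable whether $\Lambda(S)$ is conflict-free.*

**Proof** Let $H$ be the set of stems in $\Lambda(S)$. There are finitely many candidates for a conflict, and those whose pivot is a predicate are settled by the argument of Proposition 1: such a conflict exists iff that predicate has a deep literal and occurs with both signs. If the pivot $g$ is a function symbol, then $g$ does not occur in $\Theta$. So a set of forks $\ell_i(g(z_1,\ldots,z_k))$ is $\Theta$-possible iff the set of stems $\ell_i$ is.

It remains to find the profiles which occur in models of $\Theta$. Given a model, keep one element of each profile, and redirect each function value to the kept element with the same profile. By Lemma 2, this preserves profiles. Hence it suffices to inspect monadic interpretations with at most $2^{|H|}$ elements. □

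## 4. Least Generalizations in the Absence of Conflicts

### 4.1 Existence of a Special LGI

In this subsection we show that $S$ has a special LGI whenever $\Lambda(S)$ is conflict-free. The main step is to bound the terms which are needed to establish $C \models D$, by a bound which does not depend on $C$.

**Definition 7** Let $D$ be a clause. The set $T_0$ consists of all terms and subterms in $D$ and one further variable. The set $T_{j+1}$ consists of $T_j$ and all terms $f(t_1,\ldots,t_k)$, where $f$ occurs in $D$ and $t_1,\ldots,t_k \in T_j$.

A *term interpretation* has the set of all terms, with variables, as its domain, and interprets constants and function symbols by themselves. □

A term interpretation amounts to a choice of a truth value for every atom, and its assignments are substitutions. When we call a literal true or false in it, we refer to the identity assignment.

The next lemma takes the place of Lemma 3 of Nienhuys-Cheng and de Wolf (1996), where $C$ is function-free and the terms in $D$ suffice. The idea is to fold a term interpretation onto a bounded part of itself. Folding changes the values of nested terms, so it might turn a true deep literal into a false one. In the absence of conflicts, we can choose the new values so that this never happens.

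**Lemma 3** *Let $D$ be a clause whose terms have depth at most $\delta$, where $\delta \geq 1$. Let $\Lambda \subseteq \Lambda(D)$ be closed and conflict-free, let $H$ be the set of stems in $\Lambda$, and let $n=\delta\cdot 2^{|H|}$. Suppose $C \subseteq \Lambda$ and $C \models D$. If all literals of $D$ are false in a term interpretation $M$, then there is a $\theta$ such that all literals of $C\theta$ are false in $M$ and have their arguments in $T_n$.*

**Proof** All predicates, function symbols and constants of $\Lambda$ occur in $D$, and we interpret only the symbols of $D$.

*Step 1: a monadic interpretation.* The sets of profiles occurring in $T_0,T_\delta,T_{2\delta},\ldots$ are non-empty and increasing, and there are at most $2^{|H|}$ profiles. So there is a $j$ with $j+\delta \leq n$ such that $T_j$ and $T_{j+\delta}$ have the same profiles. Choose a profile-preserving map $\rho: T_{j+\delta} \to T_j$ which is the identity on $T_j$.

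Let $I_0$ be the monadic interpretation on $T_j$ with the unary predicates of $M$ and with $h^{I_0}(t)=\rho(h(t))$. By Lemma 2, every $t \in T_j$ has the same profile in $I_0$ as in $M$.

Let $\Theta$ be the set of all clauses $X \subseteq H$ which meet $\pi_M(t)$ for every $t \in T_j$. Then $I_0$ is a model of $\Theta$, so $\pi_M(t)$ is $\Theta$-possible for every $t \in T_{j+\delta}$. Every $\ell \in H$ has an instance in $D$, and is therefore false in $I_0$ at some element of $T_0$. Hence $\Theta$ satisfies condition 3 of Definition 5.

Let $I$ be a disjoint union of a copy of $I_0$ and other monadic models of $\Theta$, such that every $\Theta$-possible subset of $H$ is contained in some profile in $I$. We write $\hat t$ for the copy of $t \in T_j$. For every $w$ in $I$ there is a term $p(w) \in T_j$ with
$$\pi_M(p(w)) \subseteq \pi_I(w).$$
Indeed, otherwise the clause $H \setminus \pi_I(w)$ would belong to $\Theta$, although it is false at $w$.

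*Step 2: an interpretation $N$ in which $D$ is false.* The domain of $N$ is the disjoint union of $T_0$ and the domain of $I$. Put $p(t)=t$ for $t \in T_0$, and $\hat w=w$ for $w$ in $I$. Constants denote themselves. For a function symbol $g$ and a tuple $\bar w$ from $N$, we define $g^N(\bar w)$ by the first of the following cases which applies.

1. If $\bar w$ is a tuple from $T_0$ and the term $g(\bar w)$ is in $T_0$, then the value is that term.
2. If $g$ is unary, with argument $w$, then the value is $g^I(\hat w)$.
3. Otherwise, let $H_g=\{\ell \mid \ell(g(z_1,\ldots,z_k)) \in \Lambda\}$, which is a subset of $H$. The set $\pi_M(g(p(\bar w))) \cap H_g$ is $\Theta$-possible. Extend it to a maximal $\Theta$-possible subset $X$ of $H_g$, and let the value be an element of $I$ whose profile contains $X$.

Unary predicates are interpreted as in $M$ on $T_0$, and as in $I$ elsewhere. Now let $P$ be any other predicate. If $P$ has no deep literal in $\Lambda$, then $P(\bar w)$ gets the truth value of $P(p(\bar w))$ in $M$. If $P$ has a deep literal in $\Lambda$, then by Proposition 1 it occurs in $\Lambda$ with one sign only. In this case $P$ is interpreted as in $M$ on tuples from $T_0$, and on all other tuples we make the literal of that sign true.

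The map $w \mapsto \hat w$ from $N$ to $I$ commutes with unary function symbols and preserves the truth values of unary predicates. So elements of $T_0$ have the same profile in $N$ as in $M$, and elements of $I$ have the same profile in $N$ as in $I$. In particular, $\pi_M(p(w)) \subseteq \pi_N(w)$ for every $w$ in $N$.

Under the identity assignment, each term in $T_0$ denotes itself in $N$. Since $N$ and $M$ agree on atoms over $T_0$, the clause $D$ is false in $N$. Hence some assignment $\alpha$ falsifies $C$ in $N$. Define $x\theta=p(\alpha(x))$ for the variables $x$ of $C$. The terms in $C$ have depth at most $\delta$, so $\theta$ maps them and their subterms into $T_{j+\delta} \subseteq T_n$.

*Step 3: $C\theta$ is false in $M$.* A function takes a value in $T_0$ only in case 1. By induction on terms, this gives:

(†) If the value of a term $t$ under $\alpha$ lies in $T_0$, then this value is $t\theta$.

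Suppose that $L \in C$ and that $L\theta$ is true in $M$. We show that $L$ is true in $N$ under $\alpha$, which is a contradiction.

First let the predicate of $L$ not be unary. If it has no deep literal in $\Lambda$, then $L$ is function-free and the claim holds by definition. If it has one, then the claim holds by (†) when all arguments of $L$ have values in $T_0$, and by the choice of sign otherwise.

Next let $L=\ell(t)$, where $t$ is a variable or a constant with value $w$. Then $\ell \in \pi_M(p(w)) \subseteq \pi_N(w)$.

Finally let $L=\ell(g(\bar t))$, where $g$ has arity at least 2, and let $\bar w$ be the tuple of values of $\bar t$. If $g^N(\bar w) \in T_0$, the claim follows from (†). Otherwise case 3 applies, and it suffices to show that $\ell$ belongs to the set $X=\{\ell_1,\ldots,\ell_m\}$ chosen there.

If $L$ is not deep, then $\bar t\theta=p(\bar w)$, so $\ell \in X$ by construction. Suppose $L$ is deep and $\ell \notin X$. The set $\{\ell\}$ is $\Theta$-possible, because $\ell$ is true in $M$ at $g(\bar t)\theta \in T_{j+\delta}$. The set $X$ is $\Theta$-possible too, but by maximality $X \cup \{\ell\}$ is not. So $\Theta$, the fork $B_0=\ell(g(\bar z))$ and the forks $B_i=\ell_i(g(\bar z))$ form a conflict in $\Lambda$, contrary to our assumption. □

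To obtain an LGI from this lemma, we reduce implication to subsumption by adding literals in all possible ways. This is the technique of or-introduction of Idestam-Almquist (1995).

**Definition 8** Let $D$ be a non-tautologous clause, and let $\mathcal{A}$ be the finite set of atoms with a predicate from $D$ and arguments in $T_n$. An *$n$-completion* of $D$ is a clause $K \supseteq D$ which consists of exactly one of $A$ and $\neg A$ for each $A \in \mathcal{A}$. □

**Theorem 3 (Existence of special LGI without conflicts)** *Let $S$ be a finite set of clauses, not all of them tautologies. If $\Lambda(S)$ is conflict-free, then $S$ has a special LGI. This holds in particular if $S$ contains a non-tautologous clause $D$ for which $\Lambda(D)$ is conflict-free.*

**Proof** Deleting tautologies from $S$ does not change its generalizations, so assume there are none. Let $\delta\geq 1$ bound the depth of the terms in $S$, let $H$ be the set of stems in $\Lambda(S)$, and let $n=\delta\cdot 2^{|H|}$. Let $F$ be an LGS of the set of all $n$-completions of members of $S$.

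Suppose some $D \in S$ is false in an interpretation, under an assignment $\alpha$. Extend $\alpha$ to the further variable in $T_0$, and select for each $A \in \mathcal{A}$ the one of $A$, $\neg A$ which is false. This gives an $n$-completion of $D$ which is false. Since $F$ subsumes it, $F$ is false too. Hence $F$ is a generalization of $S$.

Now let $C$ be any generalization of $S$, so that $C \subseteq \Lambda(S)$. Let $K$ be an $n$-completion of some $D \in S$, and choose a term interpretation $M$ in which all literals of $K$ are false. Lemma 3 yields a $\theta$ such that the literals of $C\theta$ are false in $M$ and have their atoms in $\mathcal{A}$. This means that $C\theta \subseteq K$. So $C$ subsumes all the completions, and therefore $C \succeq F$. □

Proposition 1 turns this into a condition which can be checked by inspection.

**Corollary 1** *Let $S$ be a finite set of clauses containing a non-tautologous clause $D$. If the predicate of each deep literal of $D$ occurs in $D$ with one sign only, then $S$ has a special LGI.*

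A function-free clause has no deep literals, so this corollary contains Theorem 6 of Nienhuys-Cheng and de Wolf. It also applies to every finite set containing $P(f^2(x)) \leftarrow P(x)$, or $P(g(x,z)) \leftarrow P(g(x,y)),P(g(y,z))$, or the clause displayed in the introduction.

Theorem 3 covers more. For example, it applies to every finite set containing $Even(cons(x,cons(y,w))) \leftarrow Even(w)$, because only one fork has pivot $cons$ here.

### 4.2 Computing the LGI

The proof of Theorem 3 is effective, and gives the following procedure.

**Completion Algorithm**

**Input:** A finite set $S$ of clauses, not all of them tautologies.
**Output:** A special LGI of $S$, or the report that $\Lambda(S)$ has a conflict.

1. Delete the tautologies from $S$, and compute $\Lambda(S)$ and its set $H$ of stems.
2. If $\Lambda(S)$ has a conflict (Proposition 2), report this and stop.
3. Let $n=\delta\cdot 2^{|H|}$, where $\delta \geq 1$ bounds the depth of the terms in $S$.
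4. List all $n$-completions of the members of $S$.
5. Return an LGS of this list (Theorem 1).

The procedure never tests an implication between clauses. It is far from practical, since already the sets $T_n$ are very large.

**Theorem 4 (Computability of LGI without conflicts)** *There is an algorithm which decides whether the hypothesis of Theorem 3 holds for a given $S$, and which computes a special LGI of $S$ if it does.*

## 5. Least Generalizations in the Presence of a Conflict

We now show that every conflict destroys both existence and computability. The construction uses auxiliary predicates, but only in function-free literals.

**Definition 9** A closed set $\Lambda$ is *rich* if, for every $k \geq 1$, it contains all function-free literals of infinitely many $k$-ary predicates. □

Throughout this section, $\Lambda$ is rich and $\Theta,B_0,\ldots,B_m$ is a conflict in $\Lambda$, with a $k$-ary pivot $g$. We will construct a clause $D$, clauses $E_e$, and chains
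$$F_{e,0} \models F_{e,1} \models F_{e,2} \models \cdots$$
of generalizations of $\{D,E_e\}$. Every generalization of this pair will imply some $F_{e,n}$, and the chain will be eventually constant up to equivalence iff $W_e$ is cofinite.

We first normalize the conflict. If $g$ is a predicate, then some $B_i$ is the complement of $B_0$, so we may assume that $\Theta=\emptyset$, $m=1$, and $B_1$ is that complement. In any case we delete each $B_i$, $i \geq 1$, which is implied by $\Theta$. This preserves condition 2 of Definition 5, and that condition shows that $\Theta$ does not imply $B_0$ either.

Since $\Lambda$ is closed and contains a deep instance of $B_0$, it contains a literal
$$\lambda(\bar u)=B_0(f(x_1,\ldots,x_r),z_2,\ldots,z_k), \qquad \bar u=(x_1,\ldots,x_r,z_2,\ldots,z_k).$$
Here we have numbered the argument places of $g$ so that $f$ stands in the first. The symbol $f$ may be equal to $g$, and it may occur in the stems.

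Let $H$ be the set of stems which generalize a literal in $\Theta$ or one of the $B_i$. No member of $H$ is implied by $\Theta$. Let $\mathcal{Y}$ be the set of maximal $\Theta$-possible subsets of $H$. If $g$ is a predicate, then simply $H=\emptyset$ and $\mathcal{Y}=\{\emptyset\}$.

We call the variants of the members of $H \cup \{B_0,\ldots,B_m,\lambda\}$ the *old* literals. They form a closed subset of $\Lambda$. All predicates introduced below are *new*: they do not occur in old literals, and their function-free literals belong to $\Lambda$.

### 5.1 Numbers from a Conflict

Let $\Gamma$ consist of the following clauses, where $\ell \in H$, $X \in \Theta$ and $Y \in \mathcal{Y}$.

(1) $\ell(z) \leftarrow V_\ell(z)$, and $\bigvee_{\ell \in X} V_\ell(z)$.

(2) $\bigvee_{Y \in \mathcal{Y}} Max_Y(z) \leftarrow Num(z)$, and $V_\ell(z) \leftarrow Max_Y(z)$ for $\ell \in Y$.

(3) $Num(z) \leftarrow Zero(z)$, $\ Num(y) \leftarrow Succ(y,z)$, and $Num(z) \leftarrow Succ(y,z)$.

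(4) $\leftarrow Zero(z), Succ(y,z)$.

(5) $B_i(z_1,\ldots,z_k) \vee Succ(z_2,z_1) \leftarrow Num(z_j)$, for $1 \leq i \leq m$ and $j=1,2$.

(6) $Link(y,\ldots,y) \leftarrow Num(y)$.

(7) $\lambda(\bar u) \leftarrow Link(\bar u)$.

In a model of $\Gamma$, the elements satisfying $Num$ are called *numbers*, and those satisfying $Zero$ are called *zeros*. A number is *standard* if it can be reached from a zero in finitely many $Succ$-steps. A *chain* is an infinite sequence $c_0,c_1,\ldots$ such that $Zero(c_0)$ and $Succ(c_i,c_{i+1})$ for all $i$.

The next lemma shows that chains exist, and that the nonstandard numbers can be removed without affecting the old literals.

**Lemma 4** *Let $M$ be a model of $\Gamma$.*

1. *Every zero is the start of a chain.*
2. *If $y$ is a number and $c$ is not, then $\lambda$ is false when $x_1,\ldots,x_r$ have the value $y$ and $z_2,\ldots,z_k$ have the value $c$.*
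3. *Suppose that for every $Y \in \mathcal{Y}$ some zero $o_Y$ satisfies $Max_Y$. Then there is an interpretation $N$, whose domain consists of the standard numbers and the non-numbers of $M$, with the following properties. Its predicates are the restrictions of those of $M$. Constants with a value in its domain keep that value. Every old literal has the same truth value in $N$ as in $M$, under every assignment into $N$.*

**Proof** By (1), $M$ is a model of $\Theta$, so $B_0,\ldots,B_m$ are never true together. Hence (5) gives:

(‡) If $B_0(w_1,\ldots,w_k)$ is true and $w_1$ or $w_2$ is a number, then $Succ(w_2,w_1)$.

Let $y$ be a number. By (6) and (7), $B_0(f(y,\ldots,y),y,\ldots,y)$ is true. So $Succ(y,f(y,\ldots,y))$ holds, and $f(y,\ldots,y)$ is a number by (3). This proves part 1. If $B_0(f(y,\ldots,y),c,\ldots,c)$ were true, then (‡) and (3) would make $c$ a number. This proves part 2.

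For part 3, note that an element satisfying $Max_Y$ has a profile containing $Y$, by (1) and (2). By maximality its profile is $Y$. Define $\rho$ to be the identity on the domain of $N$. For a nonstandard number $w$, choose a $Y$ with $Max_Y(w)$ and let $\rho(w)=o_Y$. Then $\rho$ preserves profiles.

Interpret every function symbol and constant in $N$ by applying $\rho$ to its value in $M$. By Lemma 2, the stems in $H$ keep their truth values. So do the forks $B_i$. This is trivial if $g$ is a predicate. Otherwise $B_i=\ell_i(g(\bar z))$ with $\ell_i \in H$, and $\pi_N(g^N(\bar w))=\pi_M(\rho(g^M(\bar w)))=\pi_M(g^M(\bar w))$.

For $\lambda$, it now suffices to show that $B_0(w,w_2,\ldots,w_k)$ and $B_0(\rho(w),w_2,\ldots,w_k)$ agree in $M$, where $w$ is a nonstandard number and $w_2,\ldots,w_k$ are in $N$. In fact both are false. The first would give $Succ(w_2,w)$ by (‡). Then $w_2$ would be a number in $N$, hence standard, and $w$ would be standard too. The second would make the zero $\rho(w)$ a successor, contrary to (4). □

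We also need a model of $\Gamma$ in which the numbers are arranged in levels.

**Lemma 5** *$\Gamma$ has a model whose domain is a disjoint union $J \cup Z_0 \cup Z_1 \cup \cdots$, with $J$ infinite and every $Z_n$ non-empty, such that:*

1. *$Zero=Z_0$, $\ Num=\bigcup_n Z_n$, and $Succ=\bigcup_n (Z_n \times Z_{n+1})$.*
2. *For every $Y \in \mathcal{Y}$, some zero satisfies $Max_Y$.*
3. *Every literal in $H \cup \{B_1,\ldots,B_m\}$ is false under some assignment into $J$.*

**Proof** By taking a disjoint union, we obtain a monadic model $I$ of $\Theta$, with an infinite domain $J$, in which every $Y \in \mathcal{Y}$ is a profile and every $\ell \in H$ is false somewhere. Let $J^*$ be the set of elements whose profile is in $\mathcal{Y}$.

For $w \in J^*$ and a unary function symbol $h$, choose $h^*(w) \in J^*$ with a profile containing that of $h^I(w)$. By Lemma 2, profiles do not shrink in the resulting interpretation on $J^*$. So this interpretation is a model of $\Theta$, and by maximality its profiles are the same as in $I$.

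Put $Z_n=J^* \times \{n\}$. Unary symbols are interpreted on $J$ as in $I$. An old unary predicate holds of $(w,n)$ iff it holds of $w$, and we put $h((w,n))=(h^*(w),n+1)$. Then $(w,n)$ has the profile of $w$. Let $V_\ell$ hold where $\ell$ does, and let $Max_Y$ hold of the elements with profile $Y$. Define $Zero$, $Num$ and $Succ$ as in the statement, and let $Link$ consist of the tuples $(y,\ldots,y)$ with $y$ a number. This makes (1)–(4), (6) and part 2 true.

For (5), (7) and part 3, it suffices to arrange the following.

- (i) $B_0(\bar w)$ is true if $Succ(w_2,w_1)$.
- (ii) $B_1,\ldots,B_m$ are true at all other tuples $\bar w$ in which $w_1$ or $w_2$ is a number.
- (iii) Each of $B_1,\ldots,B_m$ is false at some tuple from $J$.
- (iv) $f(y,\ldots,y) \in Z_{n+1}$ for all $y \in Z_n$.

If $g$ is a predicate, let $B_1$ be true at exactly the tuples in (ii). Otherwise write $B_i=\ell_i(g(\bar z))$. By condition 2 of Definition 5, there are $c,c' \in J^*$ such that $\ell_0$ holds at $c$ and $\ell_1,\ldots,\ell_m$ hold at $c'$. On the tuples in (i), let $g(\bar w)=(c,0)$. On the tuples in (ii), let $g(\bar w)=(c',n+1)$ if $w_2 \in Z_n$, and $g(\bar w)=(c',0)$ if $w_2 \in J$. On all remaining tuples, let $g(\bar w)=w_1$.

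In both cases (i)–(iii) hold. If $f$ is unary or $f=g$, then (iv) holds already. Otherwise $f$ has not been interpreted yet, and we choose it so as to satisfy (iv). □

We call $n$ the *level* of the elements of $Z_n$.

### 5.2 Covering the Numbers

Fix a register machine (Minsky, 1967) which halts iff $n \in W_e$, when it is started with $e$ and $n$ in its first two registers and 0 in the others. We describe it by function-free clauses in the usual way, with a predicate $State_q$ for each state $q$.

(8) For the initial state $q_0$, we take
$$State_{q_0}(y,z,y,z,x,\ldots,x) \leftarrow Num(y),Num(z),Zero(x).$$
For the halting state $q$, we take $Halt(y,z) \leftarrow State_q(y,z,\bar x)$. For a transition from $q$ to $q'$ which acts on register $i$, we take
$$State_{q'}(y,z,\bar x') \leftarrow State_q(y,z,\bar x),\ A.$$
Here $A$ is $Succ(x_i,x_i')$ for an increment and $Succ(x_i',x_i)$ for a decrement, and $\bar x'$ is $\bar x$ with $x_i'$ in place of $x_i$. For a successful zero test, $A$ is $Zero(x_i)$ and $\bar x'=\bar x$. Tautologies are omitted.

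In a model of (1)–(8), if $c_0,c_1,\ldots$ is a chain and $n \in W_e$, then $Halt(c_e,c_n)$ is true. This follows by induction along the computation. Conversely, we can make (8) true in the model of Lemma 5. Let $State_q$ hold of numbers with levels $e,n,\bar\imath$ iff the computation on $e,n$ reaches state $q$ with register contents $\bar\imath$. Let $Halt$ hold of numbers with levels $e,n$ iff $n \in W_e$.

The next clauses concern a predicate $Cov(x,y)$, which we read as "$x$ covers $y$". Only the last one depends on $e$.

(9) $Eq(y,z) \leftarrow Zero(y),Zero(z)$, and $Eq(y',z') \leftarrow Eq(y,z),Succ(y,y'),Succ(z,z')$.

(10) $Cov(x,z) \leftarrow Zero(x)$.

(11) $Cov(x,z) \leftarrow Cov(x,y),Eq(y,z)$.

(12) $Cov(x,z) \vee Num(z) \leftarrow Cov(x,y),Zero(y)$.

(13) $Cov(x,z) \leftarrow Cov(x,y_0),Zero(y_0),Succ(y_0,y_1),\ldots,Succ(y_{e-1},y_e),Halt(y_e,z)$.

Finally, for a new unary predicate $R$ and $n \geq 0$, let $P_n$ be the clause
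$$\leftarrow R(x),Zero(y_0),Succ(y_0,y_1),\ldots,Succ(y_{n-1},y_n),Cov(x,y_0),\ldots,Cov(x,y_n).$$
It says that no element of $R$ covers the first $n+1$ members of a chain. Note that $P_n \succeq P_{n+1}$.

### 5.3 From a Theory to a Single Clause

We must now express a conjunction of clauses by one clause. Gottlob and Papadimitriou (2003) simulate a Datalog program by a single rule together with some facts. We borrow this general idea, but we need an exact logical equivalence. So the selection mechanism has to be axiomatized by the same clauses from which it selects.

Give every new predicate except $Cov$ and $R$ an extra first argument, called its *tag*. We write $Q^t(\bar y)$ for $Q(t,\bar y)$. In (1)–(13) and in $P_n$, we use one new variable $v$ for all tags. For a new constant $o$, we replace (7) by

(7′) $\lambda(\bar u) \leftarrow Link^v(\bar u),Link^o(\bar u)$.

With two more tagged predicates $Same$ and $Or$, we add the following clauses.

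(14) $Link^w(\bar u) \leftarrow Zero^v(w)$.

(15) $Same^v(w_0) \vee \cdots \vee Same^v(w_s) \leftarrow Or^v(w_0,\ldots,w_s)$.

(16) $Q^w(\bar y) \leftarrow Same^v(w),Q^v(\bar y)$ and $Q^v(\bar y) \leftarrow Same^v(w),Q^w(\bar y)$, for every tagged predicate $Q$, including $Same$ and $Or$.

Here $s$ is the total number of clauses in (1)–(16). This number depends neither on $e$ nor on the arity of $Or$. List the clauses as $A_1(v),\ldots,A_s(v)$, where $A_1$ is (7′), $A_2$ is (13) and $A_3$ is (4). In each of them, $v$ occurs only as a tag. The purpose of (7′) and (14) is to keep the number of deep literals down to one.

Take distinct constants $a,d_0,\ldots,d_s$, with $d_1=o$. The tag $a$ will mark the clauses which are really asserted, while $d_i$ will mark a false copy of the $i$-th clause. These copies are the following *blocks*, which we standardize apart:

- $G_0$ is $\ \leftarrow R(x_*),Cov(x_*,y),Zero^{d_0}(y),Succ^{d_0}(y,y)$.
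- $G_1$ is $A_1(d_1)$, that is, $\lambda(\bar u) \leftarrow Link^o(\bar u)$.
- $G_2$ is $Cov(x,z) \leftarrow Cov(x,y),Zero^{d_2}(y),Succ^{d_2}(y,y),Halt^{d_2}(y,z)$.
- $G_i$ is $A_i(d_i)$, for $3 \leq i \leq s$.

Then $A_i(d_i) \succeq G_i$ for all $i \geq 1$, whatever $e$ is. Moreover, $A_3(d_0) \succeq G_0$ and $P_n(d_0) \succeq G_0$.

**Definition 10** The clause $G$ consists of the blocks $G_0,\ldots,G_s$ and the following literals:

1. $\neg Or^a(d_0,\ldots,d_{i-1},a,d_{i+1},\ldots,d_s)$, for $0 \leq i \leq s$.
2. $\neg Zero^a(o)$, and also $\neg Zero^a(x_Y)$ and $\neg Max_Y^a(x_Y)$, with a new variable $x_Y$ for each $Y \in \mathcal{Y}$.
3. $Num^a(t)$, where $t$ is $a$, or a constant $d_i$ with $i \neq 1$, or a variable other than $x_*$ from a block $G_i$ with $i \neq 1$.

Let $A_0(v)$ be $A_3(v)$ or one of the $P_n(v)$. We define
$$F_e[A_0]=(G \setminus G_1) \cup \{\neg Or^a(v_0,\ldots,v_s)\} \cup A_0(v_0) \cup \cdots \cup A_s(v_s),$$
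where $v_0,\ldots,v_s$ are new variables and $G,A_0(v_0),\ldots,A_s(v_s)$ are standardized apart. Finally, we put
$$D=G \cup \{\neg R(o)\}, \qquad E_e=F_e[A_3], \qquad F_{e,n}=F_e[P_n]. \qquad \square$$

The clause $D$ does not depend on $e$, and $E_e$ and $F_{e,n}$ can be computed from $e$ and $n$. Each of these clauses is a subset of $\Lambda$ and contains exactly one deep literal, which is a variant of $\lambda$.

None of them is a tautology. No block and no $A_i(v_i)$ contains a complementary pair, and literals from two different such parts contain different variables. All remaining literals have the tag $a$ or are equal to $\neg R(o)$. Their atoms occur in none of these parts, and among them no predicate has both signs.

**Lemma 6** *$F_e[A_0]$ is false in an interpretation iff $G$ is false in it and at least one of $A_0(a),\ldots,A_s(a)$ is false in it.*

**Proof**

$\Leftarrow$: Suppose $G$ and $A_i(a)$ are false. Give $v_i$ the value of $a$, and every other $v_j$ the value of $d_j$. Then $\neg Or^a(v_0,\ldots,v_s)$ is false, because the corresponding ground literal belongs to $G$. For $j \neq i$ the clause $A_j(d_j)$ is false, because it subsumes $G$. The falsifying assignments for the different parts concern disjoint sets of variables, so they can be combined.

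$\Rightarrow$: Let $\alpha$ falsify $F_e[A_0]$. The block $G_1$ subsumes $A_1(v_1)$ and shares no variable with $G \setminus G_1$. Hence $G$ is false. Suppose that all $A_i(a)$ are true. By (15), $Same^a(v_i)$ is true under $\alpha$ for some $i$. By (16), every tagged predicate is then the same at the tag $\alpha(v_i)$ as at the tag $a$. Since $v_i$ occurs in $A_i(v_i)$ only as a tag, $\alpha$ falsifies $A_i(a)$. This is a contradiction. □

Call an interpretation an *$e$-model* if $G$ is false in it and $A_1(a),\ldots,A_s(a)$ are true in it. By Lemma 6:

- $E_e$ is true in $M$ iff $G$ is true in $M$ or $M$ is an $e$-model.
- $F_{e,n}$ is true in $M$ iff $G$ is true in $M$ or $M$ is an $e$-model in which $P_n(a)$ is true.

From now on, an omitted tag is $a$. In an $e$-model, $o$ is a zero. So $Link^o$ holds of all tuples by (14), and (7′) reduces to (7). Hence an $e$-model satisfies the original clauses (1)–(13). Because of the variables $x_Y$ in $G$, it also satisfies the hypothesis of part 3 of Lemma 4.

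### 5.4 The Generalizations of $D$ and $E_e$

**Lemma 7** *Every $F_{e,n}$ is a generalization of $\{D,E_e\}$, and $F_{e,n} \models F_{e,n+1}$.*

**Proof** The above description gives $F_{e,n} \models E_e$, and also $F_{e,n} \models F_{e,n+1}$ since $P_n \succeq P_{n+1}$. Let $M$ be a model of $F_{e,n}$. If $G$ is true in $M$, then so is $D$. Otherwise $M$ is an $e$-model in which $P_n$ is true. It contains a chain by Lemma 4, and $o$ covers every element by (10). Therefore $R(o)$ is false and $D$ is true. □

**Lemma 8** *$F_{e,n+1} \models F_{e,n}$ iff $n+1 \in W_e$.*

**Proof** The implication holds iff there is no $e$-model in which $P_n$ is false and $P_{n+1}$ is true.

$\Leftarrow$: Suppose $P_n$ is false in an $e$-model. Every number has a successor, as shown in the proof of Lemma 4. So there are a chain $c_0,c_1,\ldots$ and an element $b$ of $R$ which covers $c_0,\ldots,c_n$. Since $n+1 \in W_e$, we have $Halt(c_e,c_{n+1})$. By (13), $b$ covers $c_{n+1}$, so $P_{n+1}$ is false.

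$\Rightarrow$: Suppose $n+1 \notin W_e$. Start with the model of Lemma 5. Interpret $o$ by an element of $Z_0$, and $a$ and the other $d_i$ by distinct elements of $J$. Choose one more element $b \in J$.

At the tag $a$, use the relations of Lemma 5 and the interpretation of (8) given in Subsection 5.2. Let $Eq^a$ relate the numbers of equal level, let $Same^a$ hold of $a$ only, and let $Or^a$ hold of the tuples which contain $a$. For $w \in Z_0$, let $Link^w$ hold of all tuples. Let $R=\{b\}$. Every zero covers everything, and $b$ covers exactly the elements outside $Z_{n+1}$. No other element covers a number.

We have not yet fixed the tagged predicates at tags in $J \setminus \{a\}$, nor $Cov$ on $(J \setminus \{b\}) \times J$. Call these atoms *free*, and make all other unspecified atoms false.

The clauses $A_1(a),\ldots,A_s(a)$ are true however we decide the free atoms. This is clear except for (11)–(13). The bodies of those clauses require $x$ to cover a number, so $x$ is a zero or $x=b$. For a zero the heads are true. For $b$, clause (11) holds because $Eq$ preserves levels, (12) holds because $b$ covers $J$, and (13) holds because $n+1 \notin W_e$. Furthermore, $P_n$ is false and $P_{n+1}$ is true.

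It remains to make $G$ false. The block $G_1$ is false by part 2 of Lemma 4. Assign to $x_Y$ a zero satisfying $Max_Y$, and assign $b$ to $x_*$. If a block other than $G_1$ contains an old literal, then it comes from (1) or (5), and all its variables occur in that literal. We falsify the literal by an assignment into $J$, using Lemma 5. To all remaining variables we assign distinct elements of $J$ which have not been used so far.

Now the literals listed in Definition 10 are false, and so are $\neg R(x_*)$ and $\neg Cov(x_*,y)$. All literals not yet dealt with have free atoms, and no two of them have become complementary. Indeed, different blocks use different tags and different first arguments of $Cov$. In a block with an old literal, the other literals have different predicates. Each remaining block is non-tautologous, and its variables and constants have distinct values. Hence we can decide the free atoms so that $G$ is false. □

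The next lemma accounts for all generalizations of $\{D,E_e\}$, however long they are. Roughly speaking, no generalization can say $\neg R(o)$. It can only say that no element of $R$ covers certain elements, and one clause reaches only finitely many numbers. A related idea occurs in the counterexample for relative implication of Nienhuys-Cheng and de Wolf (1996, Section 7), where each candidate clause misses some constant.

**Lemma 9** *Every generalization $C$ of $\{D,E_e\}$ implies some $F_{e,n}$.*

**Proof** By Lemma 1, $C \subseteq \Lambda(D)$. So every literal of $C$ is either old, or function-free with a new predicate and with constants among $a,d_0,\ldots,d_s$.

The only $R$-literal of $E_e$ is $\neg R(x_*)$. Hence every $R$-literal of $C$ has the form $\neg R(x)$, for a variable $x$. Call such variables *marked*. We claim that a marked variable $x$ occurs in $C$ only in $\neg R(x)$ and in literals $\neg Cov(x,t)$, where $t$ is not a marked variable.

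By Lemma 1, some substitution maps $C^-$ into $E_e^-$. It sends every marked variable to $x_*$, which occurs in $E_e$ only in $\neg R(x_*)$ and $\neg Cov(x_*,y)$. This proves the claim for the negative literals. Next, change the sign of all $R$-literals in both $C$ and $E_e$. This preserves the implication, as we see by complementing $R$ in every interpretation. Lemma 1 now gives a substitution which maps $C^+$ into $E_e^+$ and sends every marked variable to $x_*$. Since $x_*$ does not occur in $E_e^+$, no marked variable occurs in $C^+$. The claim follows.

Suppose that $C$ implies no $F_{e,n}$. Since $C \models E_e$, there is for every $n$ an $e$-model of $C$ in which $P_n$ is false. Being an $e$-model is a first-order property. So by compactness there is an $e$-model $M$ of $C$, with a chain $c_0,c_1,\ldots$ and an element $b$ of $R$ which covers every $c_i$. By (9), each standard number $z$ satisfies $Eq(c_i,z)$ for some $i$. So $b$ covers all standard numbers by (11). It covers all non-numbers by (12).

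Let $N$ be the interpretation of part 3 of Lemma 4, modified by making $R$ true everywhere. Then $b$ covers, in $M$, every element of $N$. The values of $a,d_0,\ldots,d_s$ lie in $N$, because $G$ is false in $M$.

We show that $D$ is false in $N$. Take an assignment which falsifies $G$ in $M$. By Definition 10, every variable has a zero or a non-number as its value, except possibly $x_*$ and the variables of $G_1$. Give $x_*$ the value $o$, and give the variables $\bar u$ of $G_1$ the values $(o,\ldots,o,a,\ldots,a)$, with $r$ entries $o$. The result is an assignment into $N$. The literal $\neg Cov(x_*,y)$ is still false in $M$ by (10), and $G_1$ is still false by (14) and part 2 of Lemma 4. By part 3 of that lemma, and since $R$ is true everywhere, this assignment falsifies $D$ in $N$.

Since $C \models D$, some assignment $\alpha$ falsifies $C$ in $N$. Change $\alpha$ by giving every marked variable the value $b$, and evaluate $C$ in $M$. A literal without marked variables is false by part 3 of Lemma 4. A literal $\neg R(x)$ is false because $b$ is in $R$. A literal $\neg Cov(x,t)$ with $x$ marked is false because the value of $t$ lies in $N$. By the claim, $C$ has no other literals. So $C$ is false in $M$, which is a contradiction. □

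### 5.5 The Difficulty of Existence and Computation

We can now prove the negative half of the dichotomy. The *size* of a clause is the number of symbol occurrences in it.

**Theorem 5 (LGI's in the presence of a conflict)** *Let $\Lambda$ be a rich set of literals which has a conflict. Then there is a non-tautologous clause $D \subseteq \Lambda$, with exactly one deep literal, such that:*

1. *The set of clauses $E$ for which $\{D,E\}$ has an LGI is $\Sigma^0_3$-complete.*
2. *For any oracle $\mathcal{O}$, there is an algorithm with oracle $\mathcal{O}$ which returns an LGI of $\{D,E\}$ whenever one exists iff $\emptyset''$ is computable from $\mathcal{O}$.*
3. *No function computable from $\emptyset'$ bounds the size of a smallest LGI of $\{D,E\}$, when there is one, in terms of the size of $E$.*

*The lower bounds already hold for clauses $E \subseteq \Lambda$ with exactly one deep literal.*

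**Proof** Let $D$ be as in Definition 10. Suppose $\{D,E_e\}$ has an LGI $F$. By Lemma 9, $F \models F_{e,n}$ for some $n$. For any such $n$ and every $j \geq n$, Lemma 7 gives
$$F_{e,j+1} \models F \models F_{e,n} \models F_{e,j}.$$
So by Lemma 8, $W_e$ contains every number greater than $n$.

Conversely, suppose $W_e$ contains every number greater than $n$. Then every $F_{e,j}$ implies $F_{e,n}$, by Lemmas 7 and 8. By Lemmas 7 and 9, $F_{e,n}$ is an LGI. Thus $\{D,E_e\}$ has an LGI iff $W_e$ is cofinite.

*Part 1.* Hardness now follows from Theorem 2. For the upper bound, implication between clauses is recursively enumerable. Hence the statement "$F$ implies $D$ and $E$, and every clause which implies $D$ and $E$ implies $F$" is $\Pi^0_2$. By Lemma 1, only clauses in the finitely many symbols of $D$ need be considered. The existence of such an $F$ is therefore $\Sigma^0_3$.

*Part 2.* With the oracle $\emptyset''$, we can test this $\Pi^0_2$ statement for one $F$ after another. Conversely, suppose that LGI's can be found with the oracle $\mathcal{O}$. Given an index $e$ of a cofinite set, compute an LGI $F$ of $\{D,E_e\}$, and enumerate proofs until an $n$ with $F \models F_{e,n}$ appears. As shown above, $n$ is an upper bound for the complement of $W_e$. We use this procedure twice.

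Given a machine, apply it to the set of all $t$ such that the machine does not halt at exactly step $t$. The machine halts iff it halts within $n$ steps. So $\mathcal{O}$ computes $\emptyset'$.

Given $i$, consider an enumeration of $W_i$ in which at most one new element appears at each stage. Let $W_e$ be the set of all $t$ such that either no new element appears at stage $t$, or a new element appears at a later stage. An index $e$ can be computed from $i$. The set $W_e$ omits only the last stage at which a new element appears, if there is such a stage. Compute the bound $n$ for it. Then $W_i$ is infinite iff a new element appears after stage $n$, and this can be decided with $\emptyset'$. By Theorem 2, $\mathcal{O}$ computes $\emptyset''$.

*Part 3.* Suppose there were such a bound. With the oracle $\emptyset'$, we could list up to renaming all generalizations of $\{D,E\}$ within the bound, standardize them apart, and take their union. This union is a generalization. If an LGI exists, then one is in the list and implies the union, so the union is an LGI as well. This contradicts part 2, since $\emptyset'$ does not compute $\emptyset''$. □

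For the conflict which arises from $P(f(x),y)$ and $\neg P(x,y)$, all literals in our construction other than $\lambda=P(f(x),y)$ are function-free. This gives the smallest possible departure from the hypothesis of Nienhuys-Cheng and de Wolf.

**Corollary 2** *Over a suitable fixed finite set of symbols, the three conclusions of Theorem 5 hold for pairs of clauses in each of which there is just one occurrence of a function symbol, and this symbol is unary.*

Combining the two halves gives the result announced in Table 1.

**Theorem 6 (Dichotomy)** *For a rich set $\Lambda$ of literals, the following are equivalent:*

1. *$\Lambda$ is conflict-free.*
2. *Every finite set of clauses which contains a non-tautologous clause $D \subseteq \Lambda$ has a special LGI, and this LGI can be computed from the set.*
3. *Every two clauses contained in $\Lambda$ have an LGI.*
4. *There is an algorithm which, given two clauses contained in $\Lambda$, decides whether they have an LGI.*

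**Proof** If $S$ contains a non-tautologous $D \subseteq \Lambda$, then $\Lambda(S) \subseteq \Lambda$. So 1 implies 2 by Theorems 3 and 4. Statement 2 implies 3, because a pair of tautologies has each of its members as an LGI. Trivially 3 implies 4. Finally, 4 implies 1 by Theorem 5. □

## 6. Conclusion

One non-tautologous function-free clause in a finite set guarantees a computable LGI. We have determined which other literals can be admitted in that clause without losing the guarantee: a rich set of literals retains it iff it is conflict-free. For a given finite set of clauses, it can be decided whether the common literals are conflict-free.

There is no intermediate behaviour. Without a conflict, a special LGI always exists and can be obtained by Plotkin's algorithm from an explicit finite set of clauses. With a conflict, existence is $\Sigma^0_3$-complete and computation requires $\emptyset''$, even for two clauses with one deep literal each, of which one clause is fixed.

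The dichotomy classifies sets of admitted literals. An individual set of clauses may have an LGI although its common literals have a conflict, and Theorem 5 shows that such sets cannot be recognized effectively. Our lower bounds use auxiliary predicates and non-Horn clauses. We have not determined whether they persist for Horn clauses or for a single predicate.
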